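\documentclass[pra,twocolumn]{revtex4-1}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sq}{sq}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{A short proof of the squashed-entanglement bound\\
on energy-constrained two-way assisted capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two parties connected by a quantum channel can use it, together with public
discussion, to generate secret key or entanglement. Davis, Shirokov, and Wilde
[Phys.~Rev.~A 97, 062310 (2018)] proved that, under an average input energy
constraint, the optimal rates for both tasks are at most the energy-constrained
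squashed entanglement of the channel. We give a short proof of this theorem. It
follows a single conditional mutual information through the protocol and uses
neither private states nor any property of squashed entanglement beyond its
definition. The main observation is that, when the environment is divided
between two eavesdroppers, the key is secret from both, and the conditional
mutual information counts it once for each. As in the original theorem, the
Hilbert spaces are separable, and a protocol exchanges finitely many public
messages drawn from countable alphabets. The original assumptions of a Gibbs
energy observable and finite output entropy are not needed, and the
finite-blocklength bound improves slightly.
\end{abstract}


\maketitle

\section{Introduction}

Quantum key distribution lets two distant parties establish a key whose secrecy
does not depend on computational assumptions. To judge a given protocol, one
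would like to know the best rate that any protocol could achieve over the same
channel, with free local operations and classical communication (LOCC) and with
a transmitter of limited power.

Takeoka, Guha, and Wilde \cite{TGW14} obtained a general upper bound on such
rates from the squashed entanglement of Christandl and Winter \cite{CW04}.
Davis, Shirokov, and Wilde \cite{DSW18} developed the energy-constrained theory
for infinite-dimensional systems. Their main theorem \cite[Theorem~4]{DSW18},
together with its consequence for entanglement generation, reads
\begin{equation}
Q_2(\mathcal{N},G,P)\leq P_2(\mathcal{N},G,P)\leq E_{\sq}(\mathcal{N},G,P).
\label{eq:main-intro}
\end{equation}
Here $Q_2$ and $P_2$ are the LOCC-assisted quantum capacity and the
secret-key-agreement capacity of a channel $\mathcal{N}$, when the energy
observable $G$ has average value at most $P$ on the channel inputs. They assume
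that $G$ is a Gibbs observable, meaning that $\Tr\{e^{-\beta G}\}<\infty$ for
all $\beta>0$, and that the output entropy of $\mathcal{N}$ is bounded on inputs
of energy at most $P$.

The proof in \cite{DSW18} has several layers. Key agreement is first recast as
the distillation of private states \cite{HHHO09}. The key length of an
approximate private state is then bounded by its squashed entanglement. This
step is a theorem of Wilde \cite{W16}, which simplified earlier arguments
\cite{C06,CEH07} and relies on the description of private states by twisting
unitaries (see also \cite{KLW}). Finally, the protocol is unwound by alternating
the LOCC monotonicity of infinite-dimensional squashed entanglement \cite{S16sq}
with a subadditivity lemma. That lemma is proved by truncation and a limiting
argument, which uses the finite output entropy.

More recently, Singh and Wilde \cite{SW26} showed by channel simulation that the
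secret-key-agreement capacity of a finite-dimensional channel is the supremum of
the distillable key of its output states. In finite dimensions this reduces the
bound for channels to the bound for states, whose proof again passes through
private states. The energy-constrained capacities of the pure-loss bosonic
channel have also been determined exactly \cite{P26,FMLG26}.

In this paper, we prove \eqref{eq:main-intro} directly from the standard rules
for conditional quantum mutual information (CQMI). We keep the protocol model of
\cite{DSW18}, with separable Hilbert spaces and finitely many public messages
from countable alphabets, and we drop the Gibbs and output-entropy assumptions.
The idea is to divide each channel environment between two eavesdroppers $E$ and
$F$ and to give every public message to both. The laboratories $A$ and $B$ keep
all of their ancillas, so that $ABEF$ is always in a pure state. By the chain
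rule, $I(A;B|E)$ can grow only when the channel is used. At the end, the
measured keys satisfy
\begin{equation}
I(K_A;K_B|E)+I(K_A;K_B|F)\leq I(A;B|E),
\label{eq:twice-intro}
\end{equation}
and each term on the left is nearly the key length. This accounts for the factor
$\frac12$ in squashed entanglement. Inequality~\eqref{eq:twice-intro} takes a
few lines to prove, and it replaces the whole private-state argument. No
entropy of a laboratory or of a channel output appears, which is why no
finiteness assumption is needed.

Several ideas in the proof come from earlier work. Following a conditional
mutual information through a protocol is the classical method of
\cite{M93,AC93,MW99}. Its counterpart for quantum states appears in
\cite{CEH07}, where it gives the intrinsic-information bound, which lacks the
factor $\frac12$. Dividing the environment by an isometry is a device of
\cite{TGW14}, and our Lemma~\ref{lem:send} is a form of the subadditivity
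inequality of \cite{TGW14,DSW18}, proved here by the chain rule. The proof of
\eqref{eq:twice-intro} starts with the chain-rule expansion used in
\cite{KW04,W16} and then applies the duality of Devetak and Yard \cite{DY08}.
Duality has been combined with copies of classical variables in a similar way in
communication complexity \cite{LT17}. Our contribution is
inequality~\eqref{eq:twice-intro} and the direct converse that it makes
possible.

Section~\ref{s:background} lists the facts that we use, and
Section~\ref{s:lemmas} proves two lemmas about CQMI. Section~\ref{s:protocol}
defines the protocols and their purified form. The bound is proved in
Section~\ref{s:bound}, and Section~\ref{s:concl} concludes.

\section{Background: Notation and Standard Facts}
\label{s:background}

\subsection{States, Extensions, and Fidelity}

All Hilbert spaces are separable. If $\phi_{RX}$ purifies $\rho_X$, then every
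extension $\xi_{R'X}$ of $\rho_X$ has the form
\begin{equation}
\xi_{R'X}=\Lambda_{R\to R'}(\phi_{RX})
\label{eq:ext}
\end{equation}
for some channel $\Lambda$. This follows by purifying $\xi$ and using the
uniqueness of purifications.

The fidelity $F(\rho,\sigma)\equiv\|\sqrt{\rho}\sqrt{\sigma}\|_1^2$ \cite{U76}
does not decrease under channels, and it satisfies \cite{FG99}
\begin{equation}
\tfrac12\|\rho-\sigma\|_1\leq\sqrt{1-F(\rho,\sigma)}.
\label{eq:fvg}
\end{equation}

\subsection{Conditional Quantum Mutual Information}

The mutual information is the relative entropy
$I(A;B)_\rho\equiv D(\rho_{AB}\|\rho_A\otimes\rho_B)$, extended homogeneously to
unnormalized states. It is at most $2\log_2\dim\mathcal{H}_B$. Like
\cite{DSW18}, we use Shirokov's definition of CQMI \cite{S16}:
\begin{equation}
I(A;B|E)_\rho\equiv\sup_{\Pi}
\left[I(AE;B)_{\Pi\rho\Pi}-I(E;B)_{\Pi\rho\Pi}\right],
\label{eq:cqmi}
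\end{equation}
where $\Pi$ ranges over the finite-rank projectors on $\mathcal{H}_B$. The
bracket is non-negative and non-decreasing in $\Pi$, by monotonicity under local
operations \cite[Theorem~2]{S16}. In particular, \eqref{eq:cqmi} equals
$I(AE;B)_\rho-I(E;B)_\rho$ if $B$ is finite-dimensional.

The following familiar rules hold for all states, with the value $+\infty$
allowed.

\begin{enumerate}
\item[(P1)] \emph{Data processing} \cite[Theorem~2]{S16}. The quantity
$I(A;B|E)$ is non-negative, is symmetric in $A$ and $B$, and does not increase
under a channel on $A$ or on $B$. Hence it is invariant under isometries on $A$
or on $B$.

\item[(P2)] \emph{Chain rule} \cite[Eq.~(14)]{S17}.
\begin{equation*}
I(AC;B|E)=I(C;B|E)+I(A;B|CE).
\end{equation*}
In particular, $I(A;B|CE)\leq I(AC;B|E)$.

\item[(P3)] \emph{Duality} \cite{DY08}, \cite[Theorem~2]{S16}. If the state of
$ABEF$ is pure, then $I(A;B|E)=I(A;B|F)$.

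\item[(P4)] \emph{Classical conditioning.} For a countable mixture
$\rho=\sum_t p_t\,\rho^t_{ABE}\otimes|t\rangle\langle t|_T$,
\begin{equation*}
I(A;B|ET)_\rho=\sum_t p_t\,I(A;B|E)_{\rho^t}.
\end{equation*}

\item[(P5)] \emph{Continuity} \cite[Corollary~2]{S17}, based on
\cite{AF04,Win16}. Suppose that $B$ has dimension $K$ and is classical, in the
same basis, in both $\rho_{ABE}$ and $\sigma_{ABE}$. If
$\frac12\|\rho-\sigma\|_1\leq\delta$, then
\begin{equation*}
|I(A;B|E)_\rho-I(A;B|E)_\sigma|\leq\delta\log_2K+2g(\delta),
\end{equation*}
where $g(x)\equiv(1+x)\log_2(1+x)-x\log_2x$.
\end{enumerate}

For completeness, we check (P4). If $B$ is finite-dimensional, subtract the
cases $S=AE$ and $S=E$ of the identity
\begin{equation*}
I(ST;B)_\rho=\sum_tp_t\left[I(S;B)_{\rho^t}+D(\rho^t_B\|\rho_B)\right],
\end{equation*}
both sides of which are finite. For general $B$, apply the result to
$\Pi\rho\Pi$. The supremum over $\Pi$ commutes with the sum over $t$ because the
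summands are non-negative and non-decreasing in $\Pi$.

\subsection{Squashed Entanglement}

The squashed entanglement of a state $\tau_{RY}$ is \cite{CW04,S16sq}
\begin{equation}
E_{\sq}(R;Y)_\tau\equiv\frac12\inf_{\tau_{RYZ}}I(R;Y|Z)_\tau,
\label{eq:esq}
\end{equation}
where the infimum is over all extensions of $\tau_{RY}$.

We write channels as $\mathcal{N}_{X\to Y}$, reserving $A$ and $B$ for entire
laboratories. An energy observable is a positive semi-definite, possibly
unbounded, self-adjoint operator $G$ on $\mathcal{H}_X$. The mean energy is
$\Tr\{G\rho\}\equiv\sup_k\Tr\{G\Pi_k\rho\}$, where $\Pi_k$ is the spectral
projector of $G$ for $[0,k]$. We use only that it is affine in $\rho$. For
$P\in[0,\infty)$, the energy-constrained squashed entanglement of $\mathcal{N}$
is \cite{TGW14,DSW18}
\begin{equation}
E_{\sq}(\mathcal{N},G,P)\equiv
\sup_{\phi_{RX}:\,\Tr\{G\phi_X\}\leq P}E_{\sq}(R;Y)_{\mathcal{N}(\phi)},
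\label{eq:esqN}
\end{equation}
where $\phi_{RX}$ is pure and $R$ is isomorphic to $X$.

\section{Two Properties of Conditional Quantum Mutual Information}
\label{s:lemmas}

\subsection{The Effect of One Transmission}

Suppose that Alice holds $AX$, Bob holds $B$, and Eve holds $E$. Alice sends $X$
through a channel that delivers $Y$ to Bob and $Z$ to Eve.

\begin{lemma}
\label{lem:send}
Let $\xi_{AXBE}$ be a state, let $\mathcal{M}_{X\to YZ}$ be a channel, and set
$\zeta\equiv\mathcal{M}(\xi)$. Then
\begin{equation}
I(A;BY|EZ)_\zeta\leq I(AX;B|E)_\xi+I(ABE;Y|Z)_\zeta.
\label{eq:send}
\end{equation}
\end{lemma}

\begin{proof}
We have
\begin{align*}
I(A;BY|EZ)_\zeta
&=I(A;B|EZ)_\zeta+I(A;Y|BEZ)_\zeta\\
&\leq I(AZ;B|E)_\zeta+I(ABE;Y|Z)_\zeta\\
&\leq I(AX;B|E)_\xi+I(ABE;Y|Z)_\zeta.
\end{align*}
The first two lines use (P2). The third uses (P1) for the channel
$\Tr_Y\circ\,\mathcal{M}$ from $X$ to $Z$.
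\end{proof}

\subsection{A Key is Counted Twice}

\begin{lemma}
\label{lem:twice}
Let $\psi_{ABEF}$ be a pure state, with $A=K_AA'$ and $B=K_BB'$. Let
$\omega_{K_AK_BEF}$ result from measuring $K_A$ and $K_B$ in fixed orthonormal
bases and discarding $A'B'$. Then
\begin{equation}
I(K_A;K_B|E)_\omega+I(K_A;K_B|F)_\omega\leq I(A;B|E)_\psi.
\label{eq:twice}
\end{equation}
\end{lemma}

\begin{proof}
Copy $K_A$ in its measurement basis with the isometry
$|k\rangle_{K_A}\mapsto|k\rangle_{K_A}|k\rangle_C$. In the resulting pure state,
\begin{align*}
I(A;B|E)_\psi&=I(K_ACA';B|E)\\
&=I(K_A;B|E)+I(CA';B|K_AE)\\
&=I(K_A;B|E)+I(CA';B|F)\\
&\geq I(K_A;B|E)+I(C;B|F),
\end{align*}
by (P1), (P2), (P3), and (P1), in that order. Each term in the last line
involves only one of $K_A$ and $C$. Since the other is traced out, the one that
remains holds the outcome of Alice's measurement. Now measure $K_B$, discard
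$B'$, and apply (P1) to both terms.
\end{proof}

\section{Energy-Constrained Secret Key Agreement}
\label{s:protocol}

\subsection{Protocols with an Average Energy Constraint}

Fix a channel $\mathcal{N}_{X\to Y}$ with isometric extension $U_{X\to YD}$.
Alice and Bob start with empty laboratories and perform a finite sequence of
steps of two kinds.

\begin{enumerate}
\item[(a)] One party applies a quantum instrument with countably many outcomes
to their laboratory and announces the outcome. Both parties record it, so that
later operations can depend on it. Local channels and state preparations are the
case of a single outcome.

\item[(b)] Alice sends a system $X$ through $U$. Bob receives $Y$, and the
adversary receives $D$.
\end{enumerate}

At the end, Alice and Bob measure $K$-dimensional systems $K_A$ and $K_B$ in
their standard bases. Let $\omega_{K_AK_BW}$ be the resulting state, where the
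adversary's system $W$ consists of all the environments $D$ and all the
announcements.

We call this an $(n,K,G,P,\varepsilon)$ secret-key-agreement protocol if step
(b) occurs $n$ times and two conditions hold. First, the marginal states
$\rho^1_X,\ldots,\rho^n_X$ of the channel inputs satisfy
\begin{equation}
\Tr\{G\overline{\rho}_X\}\leq P,\qquad
\overline{\rho}_X\equiv\frac1n\sum_{i=1}^n\rho^i_X.
\label{eq:energy}
\end{equation}
Second, for some state $\sigma_W$,
\begin{equation}
F(\omega_{K_AK_BW},\kappa_{K_AK_B}\otimes\sigma_W)\geq1-\varepsilon,
\label{eq:secure}
\end{equation}
where $\kappa\equiv\frac1K\sum_{k=1}^K|k\rangle\langle k|\otimes
|k\rangle\langle k|$ is a perfect shared key.

\begin{remark}
Every $(n,K,G,P,\varepsilon)$ protocol in the sense of
\cite[Section~IV]{DSW18} is one in the above sense. The LOCC channels there,
including the one that prepares the initial separable state, are finite
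sequences of steps (a). The tripartite fidelity criterion there is imposed
before the keys are measured, with the adversary holding a coherent copy of the
announcements. Measuring the keys and dephasing that copy cannot lower the
fidelity, and so it gives \eqref{eq:secure}.
\end{remark}

\subsection{The Purified Protocol with Two Eavesdroppers}
\label{ss:purified}

Let $V_{D\to ZZ'}$ be any isometry. We introduce two eavesdroppers, Eve and
Fred, and implement each step by isometries.

\begin{enumerate}
\item[(a)] If outcome $m$ of the instrument has Kraus operators
$\{L_{m,j}\}_j$, the acting party applies the local isometry
\begin{equation*}
\sum_{m,j}L_{m,j}\otimes|m,j\rangle_S\otimes|m\rangle_X
\end{equation*}
and keeps the ancilla $S$ untouched from then on. The message register is then
transmitted through
\begin{equation*}
|m\rangle_X\mapsto|m\rangle_Y|m\rangle_Z|m\rangle_{Z'}.
\end{equation*}

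\item[(b)] Alice transmits the channel input $X$ through $VU$, which maps $X$ to
$YZZ'$.
\end{enumerate}

In both cases $Y$ goes to the other party, $Z$ to Eve, and $Z'$ to Fred. At each
stage, let $A$, $B$, $E$, and $F$ denote everything held by Alice, Bob, Eve, and
Fred. The state of $ABEF$ is always pure.

Tracing out the ancillas $S$ recovers the original protocol, except that $V$ has
been applied to each environment and the adversary's record of each announcement
has been duplicated. Consequently, the channel inputs are still $\rho^i_X$.
Moreover, the state $\omega_{K_AK_BEF}$ after the key measurements is obtained
from $\omega_{K_AK_BW}$ by an isometry from $W$ to $EF$.

\subsection{Achievable Rates and Capacities}

A rate $r$ is achievable if, for all $\varepsilon\in(0,1)$, all $\delta>0$, and
all large enough $n$, some $(n,K,G,P,\varepsilon)$ protocol has
$\log_2K\geq n(r-\delta)$. The supremum of the achievable rates is
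$P_2(\mathcal{N},G,P)$.

The capacity $Q_2(\mathcal{N},G,P)$ is defined in the same way, with
\eqref{eq:secure} replaced by the requirement that the unmeasured state of
$K_AK_B$ have fidelity at least $1-\varepsilon$ with
$|\Phi\rangle\equiv K^{-1/2}\sum_k|k\rangle|k\rangle$. By Uhlmann's theorem
\cite{U76}, the unmeasured state of $K_AK_BW$ then has fidelity at least
$1-\varepsilon$ with $|\Phi\rangle\langle\Phi|\otimes\sigma_W$ for some
$\sigma_W$. Measuring $K_A$ and $K_B$ gives \eqref{eq:secure}. Such a protocol
is therefore a secret-key-agreement protocol with the same parameters, and
\begin{equation}
Q_2(\mathcal{N},G,P)\leq P_2(\mathcal{N},G,P).
\label{eq:QP}
\end{equation}

\section{Energy-Constrained Squashed Entanglement Bounds Both Capacities}
\label{s:bound}

We first bound the key length of a single protocol.

\begin{proposition}
\label{prop:finite}
Let $\mathcal{N}$ be a channel between separable Hilbert spaces, let $G$ be an
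energy observable, and let $P\in[0,\infty)$, $n,K\in\mathbb{N}$, and
$\varepsilon\in(0,1)$. Every $(n,K,G,P,\varepsilon)$ secret-key-agreement
protocol, as defined in Section~\ref{s:protocol}, satisfies
\begin{equation}
(1-\sqrt{\varepsilon})\log_2K\leq
nE_{\sq}(\mathcal{N},G,P)+2g(\sqrt{\varepsilon}).
\label{eq:finite}
\end{equation}
\end{proposition}

\begin{proof}
Let $\phi_{RX}$ purify the average input $\overline{\rho}_X$, and let
$\tau_{RYZ}$ be any extension of $\mathcal{N}(\phi_{RX})$. The state
$U\phi U^\dagger$ purifies $\mathcal{N}(\phi)$, so by \eqref{eq:ext} some
channel from $D$ to $Z$ maps it to $\tau$. Let $V_{D\to ZZ'}$ be an isometric
extension of that channel. Then
\begin{equation*}
\tau=\mathcal{M}(\phi),\qquad
\mathcal{M}_{X\to YZ}(\cdot)\equiv\Tr_{Z'}\{VU(\cdot)U^\dagger V^\dagger\}.
\end{equation*}
Run the purified protocol with this $V$, and let $\psi_{ABEF}$ be its state just
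before the key measurements. We bound $I(A;B|E)_\psi$ from both sides.

\emph{Upper bound.} Initially $I(A;B|E)=0$, and local isometries do not change
this quantity. By Lemma~\ref{lem:send}, a transmission in either direction adds
at most $I(R';Y|Z)$ to it, where $R'$ consists of all the systems other than $X$
that Alice, Bob, and Eve held beforehand.

For an announcement, the state of $R'YZ$ has the form
$\sum_mp_m\,\theta^m_{R'}\otimes|m\rangle\langle m|_Y\otimes
|m\rangle\langle m|_Z$, because Fred's copy is traced out. Hence $I(R';Y|Z)=0$
by (P4), and only the $n$ channel uses contribute.

Let $\xi^i_{R'X}$ be the state just before the $i$th channel use, with the $n$
systems $R'$ embedded in a common Hilbert space, and set
$\xi\equiv\frac1n\sum_i\xi^i_{R'X}\otimes|i\rangle\langle i|_T$. Then
\begin{align}
I(A;B|E)_\psi&\leq\sum_{i=1}^nI(R';Y|Z)_{\mathcal{M}(\xi^i)}\nonumber\\
&=n\,I(R';Y|ZT)_{\mathcal{M}(\xi)}\nonumber\\
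&\leq n\,I(R'T;Y|Z)_{\mathcal{M}(\xi)}\nonumber\\
&\leq n\,I(R;Y|Z)_\tau.
\label{eq:upper}
\end{align}
The second line is (P4), and the third is (P2). For the last, note that $\xi$
extends $\overline{\rho}_X$. By \eqref{eq:ext}, it is obtained from $\phi$ by a
channel from $R$ to $R'T$. The same channel maps $\tau$ to $\mathcal{M}(\xi)$,
so (P1) applies.

\emph{Lower bound.} By Section~\ref{ss:purified}, each of $\omega_{K_AK_BE}$ and
$\omega_{K_AK_BF}$ is obtained from $\omega_{K_AK_BW}$ by a channel on $W$. By
\eqref{eq:secure} and \eqref{eq:fvg}, each is therefore within normalized trace
distance $\sqrt{\varepsilon}$ of a product of $\kappa_{K_AK_B}$ with a state of
the eavesdropper. Such a product has CQMI equal to $\log_2K$. Applying (P5) to
both terms on the left of \eqref{eq:twice} gives
\begin{equation}
2\left[(1-\sqrt{\varepsilon})\log_2K-2g(\sqrt{\varepsilon})\right]
\leq I(A;B|E)_\psi.
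\label{eq:lower}
\end{equation}

Combining \eqref{eq:upper} with \eqref{eq:lower} and taking the infimum over
$\tau$, we obtain
\begin{equation*}
(1-\sqrt{\varepsilon})\log_2K-2g(\sqrt{\varepsilon})
\leq nE_{\sq}(R;Y)_{\mathcal{N}(\phi)}.
\end{equation*}
By \eqref{eq:energy}, the state $\phi$ is admissible in \eqref{eq:esqN}, and
\eqref{eq:finite} follows.
\end{proof}

\begin{remark}
Proposition~\ref{prop:finite} implies \cite[Proposition~1]{DSW18}, which has
$1-2\sqrt{\varepsilon}$ in place of $1-\sqrt{\varepsilon}$. The gain comes from
applying the continuity bound after the keys have been measured, when they are
classical.
\end{remark}

\begin{theorem}
\label{thm:main}
Let $\mathcal{N}$ be a channel between separable Hilbert spaces, let $G$ be an
energy observable, and let $P\in[0,\infty)$. The capacities defined in
Section~\ref{s:protocol} satisfy
\begin{equation}
Q_2(\mathcal{N},G,P)\leq P_2(\mathcal{N},G,P)\leq E_{\sq}(\mathcal{N},G,P).
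\end{equation}
\end{theorem}

\begin{proof}
The first inequality is \eqref{eq:QP}. For the second, let $r$ be an achievable
key rate. Dividing \eqref{eq:finite} by $n$ and letting $n\to\infty$ gives
$(1-\sqrt{\varepsilon})(r-\delta)\leq E_{\sq}(\mathcal{N},G,P)$ for all
$\varepsilon\in(0,1)$ and $\delta>0$. Now let $\varepsilon,\delta\to0$.
\end{proof}

\section{Conclusion}
\label{s:concl}

We have derived the energy-constrained squashed-entanglement bound of
\cite{DSW18} from two short lemmas. The first treats public messages and channel
uses in the same way and shows that only channel uses can increase the CQMI. The
second shows that a key hidden from two complementary eavesdroppers contributes
twice its length to the CQMI. Neither lemma needs a finite entropy, so the bound
holds without the Gibbs and output-entropy assumptions. The energy constraint
enters only at the last step, through the average input state, and the same
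proof therefore applies to any other constraint on that state.

Two questions raised in \cite{DSW18} are not addressed here. Our bound is a weak
converse, and we have not shown that the squashed entanglement is a strong
converse rate. We have also kept the restriction to countable message alphabets,
which is what lets us copy each announcement into separable Hilbert spaces.

\begin{thebibliography}{99}

\bibitem{TGW14}
M.~Takeoka, S.~Guha, and M.~M. Wilde, The squashed entanglement of a quantum
channel, IEEE Trans. Inf. Theory \textbf{60}, 4987 (2014), arXiv:1310.0129.

\bibitem{CW04}
M.~Christandl and A.~Winter, ``Squashed entanglement'': An additive entanglement
measure, J. Math. Phys. \textbf{45}, 829 (2004), arXiv:quant-ph/0308088.

\bibitem{DSW18}
N.~Davis, M.~E. Shirokov, and M.~M. Wilde, Energy-constrained two-way assisted
private and quantum capacities of quantum channels, Phys. Rev. A \textbf{97},
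062310 (2018), arXiv:1801.08102.

\bibitem{HHHO09}
K.~Horodecki, M.~Horodecki, P.~Horodecki, and J.~Oppenheim, General paradigm for
distilling classical key from quantum states, IEEE Trans. Inf. Theory
\textbf{55}, 1898 (2009).

\bibitem{W16}
M.~M. Wilde, Squashed entanglement and approximate private states, Quantum Inf.
Process. \textbf{15}, 4563 (2016), arXiv:1606.08028.

\bibitem{C06}
M.~Christandl, \emph{The Structure of Bipartite Quantum States: Insights from
Group Theory and Cryptography}, Ph.D. thesis, University of Cambridge (2006),
arXiv:quant-ph/0604183.

\bibitem{CEH07}
M.~Christandl, A.~Ekert, M.~Horodecki, P.~Horodecki, J.~Oppenheim, and
R.~Renner, Unifying classical and quantum key distillation, in \emph{Theory of
Cryptography (TCC 2007)}, arXiv:quant-ph/0608199.

\bibitem{KLW}
S.~Khatri, L.~Lami, and M.~M. Wilde, \emph{Principles of Quantum Communication
Theory: A Modern Approach}, arXiv:2011.04672.

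\bibitem{S16sq}
M.~E. Shirokov, Squashed entanglement in infinite dimensions, J. Math. Phys.
\textbf{57}, 032203 (2016), arXiv:1507.08964.

\bibitem{SW26}
V.~Singh and M.~M. Wilde, Two-way assisted quantum and secret-key capacities
from bipartite state distillation, arXiv:2612.25102 (2026).

\bibitem{P26}
S.~Pirandola, Energy-constrained two-way capacities of pure-loss and
quantum-limited amplifier channels, arXiv:2610.06832 (2026).

\bibitem{FMLG26}
A.~Falco, F.~A. Mele, L.~Lami, and V.~Giovannetti, Energy-constrained two-way
capacities of the pure-loss channel, arXiv:2610.12365 (2026).

\bibitem{M93}
U.~M. Maurer, Secret key agreement by public discussion from common information,
IEEE Trans. Inf. Theory \textbf{39}, 733 (1993).

\bibitem{AC93}
R.~Ahlswede and I.~Csisz\'ar, Common randomness in information theory and
cryptography. I. Secret sharing, IEEE Trans. Inf. Theory \textbf{39}, 1121
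(1993).

\bibitem{MW99}
U.~M. Maurer and S.~Wolf, Unconditionally secure key agreement and the intrinsic
conditional information, IEEE Trans. Inf. Theory \textbf{45}, 499 (1999).

\bibitem{KW04}
M.~Koashi and A.~Winter, Monogamy of quantum entanglement and other
correlations, Phys. Rev. A \textbf{69}, 022309 (2004), arXiv:quant-ph/0310037.

\bibitem{DY08}
I.~Devetak and J.~Yard, Exact cost of redistributing multipartite quantum
states, Phys. Rev. Lett. \textbf{100}, 230501 (2008).

\bibitem{LT17}
M.~Lauri\`ere and D.~Touchette, The flow of information in interactive quantum
protocols: the cost of forgetting, arXiv:1701.02062 (2017).

\bibitem{U76}
A.~Uhlmann, The ``transition probability'' in the state space of a $*$-algebra,
Rep. Math. Phys. \textbf{9}, 273 (1976).

\bibitem{FG99}
C.~A. Fuchs and J.~van~de Graaf, Cryptographic distinguishability measures for
quantum-mechanical states, IEEE Trans. Inf. Theory \textbf{45}, 1216 (1999).

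\bibitem{S16}
M.~E. Shirokov, Measures of correlations in infinite-dimensional quantum
systems, Sb. Math. \textbf{207}, 724 (2016), arXiv:1506.06377.

\bibitem{S17}
M.~E. Shirokov, Tight uniform continuity bounds for the quantum conditional
mutual information, for the Holevo quantity, and for capacities of quantum
channels, J. Math. Phys. \textbf{58}, 102202 (2017), arXiv:1512.09047. Numbering
follows the arXiv version.

\bibitem{AF04}
R.~Alicki and M.~Fannes, Continuity of quantum conditional information, J. Phys.
A \textbf{37}, L55 (2004).

\bibitem{Win16}
A.~Winter, Tight uniform continuity bounds for quantum entropies: conditional
entropy, relative entropy distance and energy constraints, Commun. Math. Phys.
\textbf{347}, 291 (2016).

\end{thebibliography}

\end{document}
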